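# Worst-case pixelwise convergence of the generalized Peaceman–Rachford splitting method for constrained image deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Liu proved the convergence of a generalized Peaceman–Rachford splitting method (GPRSM) and applied it to box-constrained image deblurring. Their Euclidean estimates control the average pixel. We determine how far such estimates extend to the worst pixel, uniformly in the image size. Consider images with values in $[0,1]$ on a $d$-dimensional grid, blur and regularization operators of bounded range and norm, and any fixed admissible parameters of the method. The root-mean-square change of the image in iteration $k$ is $O(1/k)$. In the worst case, the largest change of a single pixel from iteration $k$ onward has exact order $k^{d/4-1}$ for $d\le3$. It tends to zero more slowly than every negative power of $k$ for $d=4$, and it does not tend to zero for $d\ge5$. The upper bounds cover both convolutions and space-variant blurs. The lower bounds use nonnegative space-variant blurs, a chosen initial image and a small regularization parameter.

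**Keywords** Peaceman–Rachford splitting method · Image deblurring · Maximum norm · Lower bounds

**Mathematics subject classification** 90C25 · 65K05 · 94A08

## 1 Introduction

A blurred and noisy image $c$ with $n$ pixels is often restored by solving

$$\min\Big\{\tfrac12\|Ax-c\|^2+\tfrac{\mu^2}{2}\|Bx\|^2\ \Big|\ x\in\Omega\Big\},\qquad \Omega=[0,1]^n, \tag{1}$$

where $A$ models the blur, $B$ is typically a discrete gradient, and the dynamic range has been scaled to $[0,1]$. Following Chan et al. [2], Sun and Liu [1] write (1) as a two-block program with the constraint $x=y$. Their GPRSM combines the two multiplier updates of He et al. [3] with the relaxation of Eckstein and Bertsekas [4]. With their proximal matrices $G_1=0$ and $G_2=\mu^2(\tau I-B^\top B)$, it reads

$$\begin{cases}
y^{k+1}=(A^\top A+\beta I)^{-1}(A^\top c+\beta x^k-\lambda^k),\qquad \hat y^k=\alpha y^{k+1}+(1-\alpha)x^k,\\
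\lambda^{k+\frac12}=\lambda^k-r\beta(x^k-y^{k+1}),\\
x^{k+1}=P_\Omega\big[(G_2x^k+\beta\hat y^k+\lambda^{k+\frac12})/(\mu^2\tau+\beta)\big],\\
\lambda^{k+1}=\lambda^{k+\frac12}-\beta(x^{k+1}-\hat y^k).
\end{cases}\tag{2}$$

Here $\beta>0$, $\tau>\|B^\top B\|$, $\alpha\in(0,2)$ and $r\in(0,2-\alpha)$. (Formula (31) of [1] has $y^{k+1}$ in place of $\hat y^k$ in the last line. We follow their scheme (4), for which their theorems are proved.)

It is shown in [1] that the iterates are Fejér monotone and convergent. Rates are known for closely related schemes. The step length is $O(k^{-1/2})$ in general [5, 6]. It is $o(1/k)$ when one term is smooth and the step size is suitably restricted [7]. Recent work gives tight linear rates under strong convexity [8, 9] and sharp last-iterate objective bounds [10].

These are all Euclidean results. Like the stopping rule and the peak signal-to-noise ratio used in [1], they describe an average over the image. Passing to a single pixel costs a factor $\sqrt n$, which is $256$ in the experiments of [1], where the GPRSM performs at most $18$ iterations. Maximum-norm guarantees for splitting methods are available under non-Euclidean monotonicity [11]. For (1) this is a diagonal dominance condition, which typical blurs violate.

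We therefore ask what (2) guarantees for every pixel of an arbitrarily large image. Let the pixels form the periodic grid $(\mathbb Z/N\mathbb Z)^d$, with $n=N^d$ and the periodic maximum distance $\operatorname{dist}$. An $n\times n$ matrix has *range $R$* if its $(p,p')$ entry vanishes whenever $\operatorname{dist}(p,p')>R$. Fix $d\ge1$, $R\ge7$ and the parameters $\alpha,r,\beta,\tau$. An *admissible instance* consists of

- any $N$, and a matrix $A$ of range $R$ with $\|A\|\le1$;
- a stack $B$ of at most $d$ matrices of range $R$ with $\|B^\top B\|<\tau$, and a number $\mu\in(0,1]$;
- images $c,x^0\in\Omega$, with $\lambda^0=0$.

Define

$$\mathcal E_d(k)=\sup_{\text{admissible instances}}\ \sup_{j\ge k}\ \|x^{j+1}-x^j\|_\infty .$$

We prove that, for $k\ge2$,

$$\begin{aligned}
&C^{-1}k^{d/4-1}\le\mathcal E_d(k)\le Ck^{d/4-1}&&(d=1,2,3),\\
&e^{-C(\log k)^{2/3}}\le\mathcal E_4(k)\quad\text{and}\quad\mathcal E_4(k)\to0,\\
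&C^{-1}\le\mathcal E_d(k)\le1&&(d\ge5).
\end{aligned}\tag{3}$$

Thus the steps vanish uniformly over pixels and instances if and only if $d\le4$. Bringing every pixel's change below a tolerance $\mathrm{tol}$ takes order $\mathrm{tol}^{-2}$ iterations for planar images and $\mathrm{tol}^{-4}$ for volumes in the worst case. For the root-mean-square change, order $\mathrm{tol}^{-1}$ always suffices. No fixed choice of the parameters improves the exponents in (3). We know of no earlier result of this kind for splitting methods.

Some of the ingredients are borrowed. Exponentially weighted energy estimates go back to Gaffney [12], and Lemma 3.3 follows the pattern of Brezis's estimate for gradient flows [13]. Gallay and Slijepčević [14] found a critical dimension, equal to two, for extended gradient systems without convexity. Turning a vector almost without loss by many small projections is a device used, for example, by Hundal [15]. Our examples realize such projections with local operators and saturating pixels, and use them to move the velocity of a large region into a bounded number of pixels.

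Section 2 introduces the weighted norms. Section 3 proves the upper bounds in (3), and Section 4 proves the lower bounds. Section 5 lists what remains open.

## 2 Preliminaries

Put $\gamma=r+\alpha\in(0,2)$. The letter $C$ denotes positive constants that depend only on $d,R,\beta,\gamma,\tau$. The Euclidean and spectral norms are written $\|\cdot\|$. For a pixel $o$ and $\varepsilon\in[0,1]$, set

$$\langle a,b\rangle_\varepsilon=\sum_pe^{-2\varepsilon\operatorname{dist}(p,o)}a_pb_p,\qquad |a|_\varepsilon^2=\langle a,a\rangle_\varepsilon .$$

For stacked vectors, the same weights are used in each block. We have $|a_o|\le|a|_\varepsilon$. The all-ones vector satisfies $|\mathbf 1|_\varepsilon^2\le C\varepsilon^{-d}$ for $\varepsilon>0$.

Because $\Omega$ is a box, its normal cone acts pixel by pixel:

$$\xi_p(x_p-x'_p)\ge0\qquad\text{for all }p,\quad\xi\in N_\Omega(x),\quad x'\in\Omega. \tag{4}$$

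Hence $N_\Omega$ is monotone in every weighted inner product. Transposition is almost unaffected by the weights.

**Lemma 2.1** *Let $M$ be a stack of at most $d$ matrices of range $R$, or the transpose of such a stack. Then*

$$|Mb|_\varepsilon\le(1+C\varepsilon)\|M\|\,|b|_\varepsilon,\qquad
\big|\langle M^\top a,b\rangle_\varepsilon-\langle a,Mb\rangle_\varepsilon\big|\le C\varepsilon\|M\|\,|a|_\varepsilon|b|_\varepsilon .$$

*Proof* Let $\Theta=\operatorname{diag}(e^{-\varepsilon\operatorname{dist}(p,o)})$. Each row and column of $\Theta^{\pm1}M\Theta^{\mp1}-M$ has at most $C$ nonzero entries, each of size at most $C\varepsilon\|M\|$. These two matrices therefore have norm at most $C\varepsilon\|M\|$. Both assertions now follow from

$$\Theta Mb=(\Theta M\Theta^{-1})\Theta b,\qquad \langle M^\top a,b\rangle_\varepsilon=(\Theta a)^\top(\Theta^{-1}M\Theta)\Theta b.\qquad\square$$

## 3 Algorithm and pixelwise convergence

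We first rewrite (2). Set

$$f(x)=\frac{\|Ax-c\|^2}{2\beta},\qquad \bar A=\frac{A}{\sqrt\beta},\qquad \bar B=\frac{\mu B}{\sqrt\beta},\qquad t=\frac{\mu^2\tau}{\beta},$$

so that $\|\bar B\|^2\le t\le C$. Define the auxiliary sequences

$$z^k=x^k+\lambda^k/\beta,\qquad e^k=x^k-y^{k+1},\qquad s^k=x^{k+1}-x^k .$$

Then (2) gives

$$z^{k+1}=z^k-\gamma e^k,\qquad \nabla f(y^{k+1})=e^k+x^k-z^k, \tag{5}$$

$$\xi^k:=z^k-x^k-\bar B^\top\bar Bx^{k-1}-ts^{k-1}\in N_\Omega(x^k)\qquad(k\ge1). \tag{6}$$

The optimality residual of $x^k$ is

$$g^k:=\nabla f(x^k)+\bar B^\top\bar Bx^k+\xi^k=(I+\bar A^\top\bar A)e^k+(\bar B^\top\bar B-tI)s^{k-1}. \tag{7}$$

Throughout this section $0\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1$ is a sufficiently small constant. We omit the subscript $\varepsilon$. The first lemma localizes the contraction property in [1, Theorem 3.1]. Its main point is that the weights cost only $O(\varepsilon^2)$ per iteration.

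**Lemma 3.1** *Let a tilde denote the difference between two runs of (2) on the same problem. For $k\ge1$ put*

$$E_k=\gamma^{-1}|\tilde z^k|^2+t|\tilde x^{k-1}|^2,\qquad
S_k=|\tilde e^k|^2+t|\tilde s^{k-1}|^2+|\bar A\tilde x^k|^2+|\bar B\tilde x^k|^2+\langle\tilde\xi^k,\tilde x^k\rangle .$$

*Then $|\tilde x^k|^2\le CE_k$, and*

$$E_{k+1}+C^{-1}S_k\le(1+C\varepsilon^2)E_k,\qquad \sqrt{E_{k+1}}\le\sqrt{E_k}+C\varepsilon\sqrt{S_k}. \tag{8}$$

*Proof* Write $x,z,e,\xi$ for the differences at index $k$, and put $y=\tilde y^{k+1}$, $x^-=\tilde x^{k-1}$ and $s=x-x^-$. By (6),

$$(1+t)x+\xi=z+(tI-\bar B^\top\bar B)x^- .$$

Taking the inner product with $x$ and using (4) gives $|x|^2\le CE_k$.

By (5), $\langle z,e\rangle=|e|^2+\langle\bar A^\top\bar Ay,y\rangle+\langle z-x,x\rangle$. Expanding $|z-\gamma e|^2$ and inserting (6), we obtain

$$E_k-E_{k+1}=(2-\gamma)|e|^2+t|s|^2+2\langle\xi,x\rangle+2\langle\bar A^\top\bar Ay,y\rangle+2\langle\bar B^\top\bar Bx^-,x\rangle. \tag{9}$$

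By Lemma 2.1, the sum of the last two terms is at least

$$2|\bar Ay|^2+\tfrac12|\bar B(x+x^-)|^2-\tfrac12|\bar Bs|^2-C\varepsilon\big(|\bar Ay||y|+|\bar Bx^-||x|\big),$$

and $|\bar Bs|^2\le\frac32t|s|^2$. Since $x=y+e$ and $2x=(x+x^-)+s$, the terms without the factor $\varepsilon$ in the resulting bound for (9) total at least $C^{-1}S_k$. Moreover, $|\bar Ay|+|\bar Bx^-|\le C\sqrt{S_k}$ and $|y|\le C\sqrt{E_k}+\sqrt{S_k}$. For small $\varepsilon_0$ it follows that

$$E_{k+1}\le E_k-C^{-1}S_k+C\varepsilon\sqrt{S_kE_k}.$$

Young's inequality gives the first part of (8), and completing the square gives the second. □

Compare a run with its shift by one iteration, and denote the resulting $E_k,S_k$ by $W_k,D_k$. Then

$$W_k=\gamma|e^k|^2+t|s^{k-1}|^2,\qquad D_k\ge|e^{k+1}-e^k|^2+|\bar As^k|^2+|\bar Bs^k|^2 .$$

Lemma 3.1 and (7) give

$$|s^k|^2+|e^k|^2+|g^k|^2\le CW_k. \tag{10}$$

The next lemma shows that, up to an error measured by $D_k$, the GPRSM is an implicit gradient method.

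**Lemma 3.2** *Let $\sigma=t+1/\gamma$. For $k\ge1$,*

$$|g^{k+1}+\sigma s^k|+\big|\sqrt{W_{k+1}}-\sqrt\sigma\,|s^k|\big|\le C\sqrt{D_k}. \tag{11}$$

*Furthermore, let $\hat x\in\Omega$, $\hat\xi\in N_\Omega(\hat x)$ and $\hat g=\nabla f(\hat x)+\bar B^\top\bar B\hat x+\hat\xi$. Put*

$$a_k^2=|\bar A(x^k-\hat x)|^2+|\bar B(x^k-\hat x)|^2,\qquad V_k=\tfrac12a_k^2-\langle\hat\xi,x^k-\hat x\rangle .$$

*Then $V_k\ge\frac12a_k^2$, and*

$$V_{k+1}-V_k\le\langle g^{k+1}-\hat g,s^k\rangle+C\varepsilon a_{k+1}|s^k|. \tag{12}$$

*Proof* Let $\Delta e=e^{k+1}-e^k$. Subtracting consecutive instances of (5) gives

$$s^k+\gamma e^k=\bar A^\top\bar A(s^k-\Delta e)-\Delta e .$$

Thus $|s^k+\gamma e^{k+1}|\le C\sqrt{D_k}$, and consequently $|\bar Ae^{k+1}|\le C\sqrt{D_k}$. Substitution into (7) and into the formula for $W_{k+1}$ proves (11).

The bound $V_k\ge\frac12a_k^2$ follows from (4). Convexity and Lemma 2.1 give

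$$V_{k+1}-V_k\le\big\langle(\bar A^\top\bar A+\bar B^\top\bar B)(x^{k+1}-\hat x)-\hat\xi,\ s^k\big\rangle+C\varepsilon a_{k+1}|s^k| .$$

Adding $\langle\xi^{k+1},s^k\rangle\ge0$ to the right side yields (12). □

**Lemma 3.3** *For an admissible instance, $W_k\le C|\mathbf 1|^2/k^2$ whenever $k\ge1$ and $k\varepsilon^2\le1$.*

*Proof* Let $x^*$ solve (1). Compare the run with the stationary run $x=y=x^*$, $z=x^*-\nabla f(x^*)$, and write $E^*_j,S^*_j$ for the quantities in Lemma 3.1.

The entries of $x^0-x^*$, $\nabla f(x^0)$ and $\nabla f(x^*)$ are bounded by $C$. Also $(I+\bar A^\top\bar A)e^0=\nabla f(x^0)$. Taking the inner product with $e^0$ and using Lemma 2.1 gives $|e^0|\le2|\nabla f(x^0)|$. Hence $E_1^*\le C|\mathbf 1|^2$. Since $(1+C\varepsilon^2)^k\le C$, (8) implies

$$\sum_{j=1}^kS_j^*\le C|\mathbf 1|^2 .$$

In Lemma 3.2 take $\hat x=x^*$, and choose $\hat\xi$ so that $\hat g=0$. By (4), $V_j+W_j\le3S^*_j$. By (11), (12) and Young's inequality,

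$$V_{j+1}-V_j\le-\tfrac14W_{j+1}+CD_j+C\varepsilon^2V_{j+1}.$$

Add a sufficiently large constant multiple $C_1$ of the first inequality in (8), written for $W_j,D_j$. Then $U_j=V_j+C_1W_j$ satisfies

$$U_{j+1}+\tfrac14W_{j+1}\le(1+C\varepsilon^2)U_j,\qquad \sum_{j=1}^kU_j\le C|\mathbf 1|^2 .$$

This settles $k=1$. Between any two indices in $[1,k]$, both $U_j$ and $W_j$ grow by at most a constant factor. For $k\ge2$ and $h=\lceil k/2\rceil$ we therefore have $hU_h\le C|\mathbf 1|^2$ and

$$(k-h)W_k\le C\sum_{j=h+1}^kW_j\le CU_h.\qquad\square$$

**Theorem 3.1** *For every admissible instance and $k\ge1$,*

$$n^{-1/2}\|s^k\|\le C/k,\qquad \|s^k\|_\infty+\|e^k\|_\infty+\|g^k\|_\infty\le Ck^{d/4-1}.$$

*Proof* Combine (10) with Lemma 3.3. For the first bound take $\varepsilon=0$. For the second take $\varepsilon=\varepsilon_0k^{-1/2}$, so that $|\mathbf 1|^2\le Ck^{d/2}$, and let $o$ range over all pixels. □

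For $d=4$ the second bound gives no decay. Decay follows from a further use of the bounded dynamic range.

**Theorem 3.2** *$\mathcal E_4(k)\to0$ as $k\to\infty$.*

*Proof* Fix an integer $M\ge4$. Below, $o(1)$ refers to $k\to\infty$ with $M$ fixed, uniformly in the instance and in the central pixel.

Take $\varepsilon=\varepsilon_0k^{-1/2}$. For $k/2\le j\le k$, Lemma 3.3 and (8) give

$$W_j\le C,\qquad W_{j+1}+C^{-1}D_j\le W_j+C/k .$$

Thus $W_j+C(k-j)/k$ is bounded and nonincreasing. The intervals $[k-M^{i+1},k-M^i]$ with $i\ge0$ and $M^{i+1}\le k^{1/4}$ have disjoint interiors, and their number tends to infinity. Hence one of them, written $[a-1,b]$, satisfies

$$W_j=W_a+o(1)\quad(a-1\le j\le b),\qquad\sum_{j=a-1}^{b-1}D_j=o(1).$$

Put $L=k-b$, so that $ML/2\le b-a\le ML$. By (11), for $a-1\le j<b$,

$$|g^{j+1}+\sigma s^j|=o(1),\qquad |s^j|=|s^{a-1}|+o(1).$$

Average (12) over $a\le j<b$, with $(\hat x,\hat\xi)=(x^a,\xi^a)$. Here $V_a=0\le V_b$, and the last term of (12) is $O(\varepsilon k^{1/4})=o(1)$. For $\bar s=(x^b-x^a)/(b-a)$ we obtain

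$$\langle s^{a-1},\bar s\rangle\ge|s^{a-1}|^2-o(1).$$

Since $|\bar s|\le|s^{a-1}|+o(1)$, it follows that $|s^{a-1}-\bar s|=o(1)$.

Now pass to $\varepsilon'=\varepsilon_0L^{-1/2}\ge\varepsilon$, and mark the corresponding quantities with primes. The weights decrease, so $D'_j\le D_j$ by (4). Because $x^a,x^b\in[0,1]^n$ and $d=4$,

$$|\bar s|'\le\frac{|\mathbf 1|'}{b-a}\le\frac{CL}{b-a}\le\frac CM .$$

Thus $\sqrt{W'_a}\le C/M+o(1)$ by (11). The second inequality of (8) gives

$$\sqrt{W'_b}\le\sqrt{W'_a}+C\varepsilon'\Big((b-a)\sum_{j=a}^{b-1}D_j\Big)^{1/2}\le\frac CM+o(1).$$

The first gives $W'_k\le CW'_b$, since $L\varepsilon'^2\le1$. By (10), $\limsup_k\mathcal E_4(k)\le C/M$, and $M$ is arbitrary. □

## 4 Worst-case examples

The examples consist of a chain of cubes of rapidly decreasing size, each of which moves almost rigidly. At first only the largest cube moves. Consecutive cubes are coupled through groups of auxiliary pixels, which we call *gates*. A gate has almost no effect until its pixels saturate. It then projects the velocity of the two cubes onto a slightly rotated direction. The gates act on ever shorter time scales, so earlier gates have no time to undo the work of later ones.

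We first take $\mu=0$ and impose only upper bounds on the gate pixels. Lemma 4.4 converts the result into an admissible instance.

### 4.1 Construction

Let $\bar m$ and $\vartheta$ be sufficiently large integer constants. The data are $J\ge1$, integers $m_j,n_j$ for $0\le j\le J$, and an integer power $v$ of $2$, subject to

$$m_j\ge\bar m,\qquad \tfrac12\le\frac{m_{j+1}}{m_j}\le2,\qquad\sum_j\frac1{m_j}\le\frac1{10},\qquad3m_j^2\le n_j\le6m_j^2, \tag{13}$$

$$v\le\Lambda_j^{-\vartheta}\ell_j^{d/2-2}\quad\text{for all }j,\qquad\text{where }\ \Lambda_j=2^{m_j^2},\quad\ell_j=4^{n_j+\dots+n_J}. \tag{14}$$

Put

$$\delta_j=2^{-m_j},\qquad T_j=\delta_j\ell_j^{d/2}/v,\qquad K=T_0,\qquad\kappa_0=1/(16K).$$

Then $T_j\ge\Lambda_j^{\vartheta-1}\ell_j^2$ and $T_{j+1}\le\delta_j^{2m_j}T_j$.

For $1\le j\le J$, *stage $j$* has the gates $(j,h)$, $1\le h\le m_j$. Number all gates lexicographically as $i=1,\dots,I$. For the gate $i=(j,h)$ define

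$$\rho_i=\delta_j^{2h-2}T_j,\qquad k_i=K-\rho_i,\qquad\kappa_i=\frac1{\delta_j\rho_i},\qquad\varphi_i=\frac{\pi h}{2m_j},$$

and set $\rho_{I+1}=0$, $k_{I+1}=K$. The $k_i$ are increasing positive integers, and

$$\kappa_i\rho_{i+1}\le\delta_j,\qquad\kappa_i(k_{i+1}-k_i)\ge\frac1{2\delta_j},\qquad\kappa_0\rho_1\le\delta_0. \tag{15}$$

Let $\mathbf e_0,\dots,\mathbf e_J$ be the standard basis of $\mathbb R^{J+1}$. Put $\psi_0=\mathbf e_0$ and

$$\psi_i=\cos\varphi_i\,\mathbf e_{j-1}+\sin\varphi_i\,\mathbf e_j,\qquad\nu_i=\sin\varphi_i\,\mathbf e_{j-1}-\cos\varphi_i\,\mathbf e_j .$$

Place cubes $Q_j\subset\mathbb Z^d$ of side $\ell_j$ along the first axis, so that $Q_{j-1}\cap Q_j$ is the left half of $Q_j$. Nonconsecutive cubes are then disjoint. For the gates of stage $j$ choose disjoint sets $\Gamma_i\subset Q_{j-1}\cap Q_j$ with $|\Gamma_i|=\delta_j\ell_j^d$.

There is a variable $x_j(p)$ for each $p\in Q_j$, and a gate variable $x_\circ(p)$ for each $p\in\bigcup_i\Gamma_i$. For $p\in\Gamma_i$, with $i$ in stage $j$, let

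$$u_p(x)=\ell_{j-1}^{d/2}\sin\varphi_i\;x_{j-1}(p)-\ell_j^{d/2}\cos\varphi_i\;x_j(p).$$

With

$$\omega=\min\Big\{\frac1{4d},\frac1{\beta(2d+2)^2}\Big\},\qquad \eta_i=\Big(\frac{\kappa_i}{\gamma\omega|\Gamma_i|}\Big)^{1/2},$$

define

$$\begin{aligned}f(x)={}&\frac\omega2\sum_j\sum_{\{p,p'\}\text{ edge of }Q_j}\big(x_j(p)-x_j(p')\big)^2+\frac\omega2\sum_i\sum_{p\in\Gamma_i}\big(\eta_iu_p(x)-x_\circ(p)\big)^2\\&+\frac{\kappa_0}{2\gamma}\sum_{p\in Q_0}\big(x_0(p)-16\delta_0\big)^2,\end{aligned}\tag{16}$$

where edges join nearest neighbors. Start from $x^0=\lambda^0=0$. As $\mu=0$, the iteration is (5), with $x^k$ the projection of $z^k$ onto the feasible set.

The constraints are $x_\circ(p)\le\eta_iw_i$ for $p\in\Gamma_i$. We choose them in the order $i=1,\dots,I$. Run the method with the constraints already chosen, and put

$$\eta_iw_i=\max\{z^k_\circ(p)\mid k\le k_i,\ p\in\Gamma_i\}\ge0. \tag{17}$$

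Adding this constraint changes no iterate up to index $k_i$. Hence (17) holds for every $i$ in the final run, which we now study.

### 4.2 Motion of the cubes

Define $q^k,\zeta^k\in\mathbb R^{J+1}$ by

$$q_j^k=\ell_j^{-d/2}\sum_{p\in Q_j}z_j^k(p),\qquad\zeta^k=q^{k+1}-q^k .$$

Identity (9) with $\varepsilon=t=0$ holds for unbounded boxes, and here it also holds at $k=0$. Applied to the run and its shift, it shows that $\|e^k\|$ is nonincreasing. Therefore

$$\|\zeta^k\|\le\|z^{k+1}-z^k\|\le\gamma\|e^0\|\le\gamma\|\nabla f(0)\|=v. \tag{18}$$

Introduce the forces

$$F_0^k(p)=v-\kappa_0\ell_0^{d/2}y_0^{k+1}(p),\qquad F_i^k(p)=\kappa_i\big(u_p(y^{k+1})-y_\circ^{k+1}(p)/\eta_i\big),$$

for $p\in Q_0$ and $p\in\Gamma_i$ respectively. Let $F_0^k,F_i^k$ be their averages over $p$. On the cube variables $x^k=z^k$, so $z^{k+1}-z^k=-\gamma\nabla f(y^{k+1})$ there. Summing over each cube gives

$$\zeta^k=F_0^k\mathbf e_0-\sum_{i=1}^IF_i^k\nu_i. \tag{19}$$

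We compare these forces with

$$P_0^k=v-\kappa_0q_0^k,\qquad P_i^k=\kappa_i(\nu_i^\top q^k-w_i)_+ .$$

By (18), $|P_0^k-v|\le v/16$ for $k\le K$, and $|P_i^{k+1}-P_i^k|\le\kappa_iv$ for all $i\ge0$.

We write $o_j$ for any quantity of absolute value at most $\Lambda_j^{C-\vartheta/C}$, where $C$ is independent of $\vartheta$ and of the data. By (13), the quantities $o_{j\pm1}$ and $\Lambda_j^Co_j$ are again of the form $o_j$. The ratios $\ell_{j\pm1}/\ell_j$ and $T_{j\pm1}/T_j$ are at most $\Lambda_j^C$. For a gate $i$ of stage $j$, so are $\kappa_iT_j$ and $\ell_{j-1}^d/|\Gamma_i|$. Hence (14) gives

$$\ell_j^2/T_j=o_j,\qquad\kappa_i=o_j,\qquad\eta_i\ell_{j-1}^{d/2}=o_j,\qquad v=o_J. \tag{20}$$

These rules are used a bounded number of times in each estimate. We take $\vartheta$ so large that every $o_j$ below is at most $\Lambda_j^{-1}$ in absolute value.

**Lemma 4.1** *Let $X_j$ be the maximum of $|\ell_j^{d/2}z_j^k(p)-q_j^k|$ and $|\ell_j^{d/2}y_j^{k+1}(p)-q_j^k|$ over $p\in Q_j$ and $k\le K$. Then $X_j=o_jvT_j$. For $k\le K$ we have $F_0^k=P_0^k+o_0v$, and each gate $i$ of stage $j$ satisfies*

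$$F_i^k=P_i^k+o_jv,\qquad w_i=\max_{k'\le k_i}\nu_i^\top q^{k'}+o_jvT_j, \tag{21}$$

$$|z_\circ^k(p)|\le\eta_i\big(|\nu_i^\top q^k|+o_jvT_j\big)\qquad(p\in\Gamma_i). \tag{22}$$

*In particular, $F_i^k=o_jv$ for $k\le k_i$.*

*Proof* We estimate the gates in terms of the cubes, then the cubes in terms of the gates, and finally combine the two.

(1) Fix $p\in\Gamma_i$, and write $Z^k=z_\circ^k(p)/\eta_i$ and $u^k=u_p(y^{k+1})$. The corresponding coordinate of (5) gives

$$\frac{F_i^k(p)}{\kappa_i}=\frac{u^k+Z^k-2\min\{Z^k,w_i\}}{1+\omega},\qquad Z^{k+1}=Z^k-\gamma(Z^k-w_i)_++\gamma\omega\frac{F_i^k(p)}{\kappa_i}. \tag{23}$$

For a fixed input $u$, the map $Z^k\mapsto Z^{k+1}$ is continuous and piecewise linear, with slopes $1-\gamma\omega/(1+\omega)$ and $1-\gamma/(1+\omega)$. It is thus a strict contraction. Its fixed point is

$$Z(u)=\min\{u,w_i\}+\omega(u-w_i)_+,$$

where the force equals $\kappa_i(u-w_i)_+$. Note that $Z(0)=0=Z^0$ and $|Z(u)|\le|u|$.

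The input $u^k$ differs from $\nu_i^\top q^k$ by at most $X_{j-1}+X_j$, and $\nu_i^\top q^k$ changes by at most $v$ per iteration. With $\Xi_j=v+X_{j-1}+X_j$, summing a geometric series gives

$$|Z^k-Z(\nu_i^\top q^k)|\le C\Xi_j,\qquad|F_i^k(p)-P_i^k|\le C\kappa_i\Xi_j. \tag{24}$$

For $k\le k_i$, (17) allows the same argument with $w_i$ replaced by $+\infty$. Thus $|Z^k-\nu_i^\top q^k|\le C\Xi_j$ for these $k$. Using (17) and (18), we get

$$\Big|w_i-\max_{k'\le k_i}\nu_i^\top q^{k'}\Big|\le C\Xi_j,\qquad|F_i^k(p)|\le\kappa_i(v\rho_i+C\Xi_j)\quad(k\le K). \tag{25}$$

Also $|F_0^k(p)-P_0^k|\le\kappa_0X_0$.

(2) Let $\mathcal L$ be $\omega$ times the graph Laplacian of $Q_j$. Let $\phi^k$ be the gradient at $y^{k+1}$, with respect to $x_j$, of the last two sums in (16). By (5),

$$y_j^{k+1}=G(z_j^k-\phi^k),\qquad z_j^{k+1}=Mz_j^k-\gamma G\phi^k,$$

where $G=(\mathrm{Id}+\mathcal L)^{-1}$ and $M=(1-\gamma)\mathrm{Id}+\gamma G$. The matrix $G$ is symmetric and stochastic. Its diagonal entries are at least $\frac12$, because $\|\mathcal L\|\le1$. Hence $M$ is stochastic too.

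The orthonormal cosine eigenvectors of $\mathcal L$ are indexed by $a\in\{0,\dots,\ell_j-1\}^d$, and their entries are at most $(2/\ell_j)^{d/2}$ in size. The eigenvalues are

$$4\omega\sum_{b=1}^d\sin^2\frac{\pi a_b}{2\ell_j}\ \ge\ \frac{4\omega\|a\|^2}{\ell_j^2}.$$

If $\Pi$ denotes averaging over $Q_j$, it follows that

$$\|M^k-\Pi\|_{\infty\to\infty}\le\min\Big\{2,\ 2^d\sum_{a\ne0}e^{-2\gamma\omega k\|a\|^2/\ell_j^2}\Big\}.$$

The sum of these bounds over $k\ge0$ is at most $C\ell_j^2$. Since $z^0=0$,

$$X_j\le C\ell_j^2\max_{k\le K}\ell_j^{d/2}\|\phi^k\|_\infty. \tag{26}$$

(3) A gate $i$ of stage $j$ or $j+1$ contributes at most $\ell_j^d|F_i^k(p)|/(\gamma|\Gamma_i|)$ to $\ell_j^{d/2}|\phi^k(p)|$, and each site belongs to at most one gate. For $j=0$ there is also the contribution $|F_0^k(p)|/\gamma$.

Let $Y=\max_jX_j/(vT_j)$. By (25), (26) and (20),

$$X_j\le\Lambda_j^C\ell_j^2v(1+Y)=o_jvT_j(1+Y).$$

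Thus $Y\le\frac12(1+Y)$, so $Y\le1$ and $X_j=o_jvT_j$. The other assertions follow from (24) and (25). □

Next we show that a cube is almost at rest until its own stage begins.

**Lemma 4.2** *We have $|q_j^k|\le2vT_j$ for $k\le K$, and $q_j^k=o_jvT_j$ for $k\le K-T_j$.*

*Proof* For $j=0$ this follows from (18) and $q^0=0$. Let $Y=\max_j\max_{k\le K}|q_j^k|/(vT_j)$.

Suppose $j\ge1$ and $k\le K-T_j$. Every gate $i$ of stage $j$ or $j+1$ has $k\le k_i$. For such a gate, (23) telescopes to

$$\sum_{k'<k}F_i^{k'}(p)=\frac{\kappa_i}{\gamma\omega}\,\frac{z_\circ^k(p)}{\eta_i}.$$

Summing coordinate $j$ of (19) over time and using (20) and (22), we obtain $q_j^k=o_j(1+Y)vT_j$. In the remaining $T_j$ iterations, $q_j$ changes by at most $vT_j$. Hence $Y\le1+\frac13(1+Y)$, so $Y\le2$. Both assertions follow. □

We can now follow the velocity along the chain.

**Lemma 4.3** *The last cube satisfies $\zeta_J^K\ge v/2$.*

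*Proof* Let $i$ be a gate of stage $j$, and write $m=m_j$. Let $\Pi_j$ be the orthogonal projection onto the span of $\mathbf e_{j-1}$ and $\mathbf e_j$.

At most $5m$ terms of (19) contribute to $\Pi_j\zeta^k$. They come from stages $j-1,j,j+1$, where $F_0$ counts as stage $0$. Consider $k_i\le k\le k_{i+1}$. By (15) and Lemma 4.1, each earlier force among these changes by at most $(2^{-m/2}+o_j)v$. Each later force is $o_jv$, and $F_i^k-F_i^{k_i}=P_i^k+o_jv$. Since $\bar m$ is large,

$$\|\Pi_j\zeta^k-\Pi_j\zeta^{k_i}+P_i^k\nu_i\|\le v/m^3\qquad(k_i\le k\le k_{i+1}). \tag{27}$$

Write $\Pi_j\zeta^{k_i}=v_i\psi_i+b_i\nu_i$, and put $v_0=\zeta_0^{k_1}$. Lemma 4.1 gives $v_0\ge0.9v$. We prove by induction on $i$ that

$$v_i\ge v_{i-1}-2v/m^2,\qquad b_i\ge v/(2m), \tag{28}$$

$$\|\Pi_j\zeta^k-v_i\psi_i-(1-\kappa_i)^{k-k_i}b_i\nu_i\|\le3v/m^3\qquad(k_i\le k\le k_{i+1}). \tag{29}$$

Once these hold for all gates up to $i$, (13) and (15) imply

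$$v_i\ge0.7v,\qquad\|\Pi_j\zeta^{k_{i+1}}-v_i\psi_i\|\le4v/m^3. \tag{30}$$

Assume (28) and (29) for all gates before $i$.

(1) *The incoming velocity.* We have

$$\|\Pi_j\zeta^{k_i}-v_{i-1}\psi_{i-1}\|\le33v/m^3 .$$

Within a stage this follows from (30). For the first gate of a stage, $\psi_{i-1}=\mathbf e_{j-1}$ and $\zeta_j^{k_i}=o_jv$. The bound then follows from (30) and $m_{j-1}\ge m/2$, or from the definition of $v_0$ when $i=1$. Since

$$\psi_{i-1}=\cos\frac{\pi}{2m}\,\psi_i+\sin\frac{\pi}{2m}\,\nu_i$$

and $0.7v\le v_{i-1}\le v$, we obtain (28).

(2) *The gate is almost saturated at time $k_i$.* We examine $\nu_i^\top q^k$ on three intervals.

- For $k\le K-T_{j-1}$, it is $o_jvT_j$ by Lemma 4.2.
- For $K-T_{j-1}\le k\le K-T_j$, the forces of stages $j$ and $j+1$ are $o_jv$. Those of stage $j-1$ are nonnegative up to $o_jv$. By (19), $\zeta_j^k=o_jv$, and $\zeta_{j-1}^k$ is nonnegative up to $o_jv$. So any decrease of $\nu_i^\top q^k$ within this interval is $o_jvT_j$.
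- For $K-T_j\le k<k_i$, (29) applies to an earlier gate $i'$ of the same stage. Since $\nu_i^\top\psi_{i'}\ge1/m$ and $\nu_i^\top\nu_{i'}\ge0$, we have $\nu_i^\top\zeta^k>0$.

The maximum in (21) is therefore $\nu_i^\top q^{k_i}+o_jvT_j$. Consequently the sequence $\chi^k=\kappa_i(\nu_i^\top q^k-w_i)$ satisfies $\chi^{k_i}=o_jv$.

(3) *The gate removes the normal component.* We have $P_i^k=(\chi^k)_+$, so (27) gives

$$\chi^{k+1}=\chi^k+\kappa_i\big(b_i-(\chi^k)_++\theta^k\big),\qquad|\theta^k|\le v/m^3<b_i .$$

Because $\kappa_i\le1$, a negative $\chi^k$ increases and a nonnegative one stays nonnegative. Thus $0\le(\chi^k)_+-\chi^k\le|\chi^{k_i}|$ throughout $[k_i,k_{i+1}]$. Solving the resulting perturbed linear recursion gives

$$\big|P_i^k-\big(1-(1-\kappa_i)^{k-k_i}\big)b_i\big|\le v/m^3+3|\chi^{k_i}|\le2v/m^3 .$$

Together with (27), this proves (29) and completes the induction.

Finally, $\psi_I=\mathbf e_J$ and $k_{I+1}=K$, so (30) proves the lemma. □

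### 4.3 Lower bounds

**Lemma 4.4** *For any data satisfying (13) and (14), there is an admissible instance with*

$$\|x^{K+1}-x^K\|_\infty\ge\tfrac13\,v\,\ell_J^{-d/2}.$$

*Its matrix $A$ is entrywise nonnegative, with row and column sums at most one. Its matrix $B$ may be any admissible matrix on that grid.*

*Proof* By Lemma 4.3, some variable of $Q_J$ changes by at least $\frac12v\ell_J^{-d/2}$ in iteration $K$. It remains to put the example in the form (1).

*The box.* For $k\le K$, Lemmas 4.1 and 4.2 and (20) give $|z_j^k(p)|\le3\delta_j$, and $z_\circ^k(p)=o_j$ at the gates of stage $j$. By (18) and (20), all entries of $z^0,\dots,z^{K+1}$ lie in $[-\frac14,\frac14]$. So do the numbers $\eta_iw_i$. We may therefore restrict each cube variable to $[-\frac12,\frac12]$ and each gate variable to $[\eta_iw_i-1,\eta_iw_i]$ without changing these iterates.

*The signs.* Multiply $x_j(p)$ by $(-1)^{j+p_1+\dots+p_d}$, and use the same sign for a gate variable of stage $j$ at the site $p$. The coefficients inside each square in (16) now have a common sign, which we may take positive. Then translate every variable so that its interval becomes $[0,1]$. The iteration commutes with these changes of variables.

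*The grid.* Assign to the site $p$ the cell $4p+\{0,1,2,3\}^d$ of a sufficiently large periodic grid. A site carries at most three variables. It carries at most $2d+2\le4^d$ of the squares in (16), if each edge is assigned to its lower endpoint. Give the variables of a site distinct column indices in its cell, and give its squares distinct row indices in its cell. Fill unused rows and columns with zeros, and initialize unused pixels at $0$. Then $\beta f(x)=\frac12\|Ax-c\|^2$, where $A\ge0$ has range $7$.

Every entry of $A$ is at most $\sqrt{\beta\omega}$, by (20) and $\kappa_0=o_0$. Every row and column has at most $2d+2$ nonzero entries. The row and column sums are thus at most one, and $\|A\|\le1$.

In the rows from the first two sums in (16), $c$ agrees with $Ax^0$. In a row from the last sum, it is $\frac12\pm16\delta_0$ times the single coefficient of that row. Hence $c\in[0,1]^n$.

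*The regularization.* For any admissible $B$, the iterates $x^K$ and $x^{K+1}$ of (2) are continuous in $\mu$ at $\mu=0$. A sufficiently small $\mu>0$ preserves the bound with $\frac13$ in place of $\frac12$. □

**Theorem 4.1** *For every fixed $d\ge1$, $R\ge7$, $\beta,\tau>0$, $\alpha\in(0,2)$ and $r\in(0,2-\alpha)$, all assertions in (3) hold. The lower bounds hold even if $A$ is required to be entrywise nonnegative with row and column sums at most one.*

*Proof* The upper bounds are Theorems 3.1 and 3.2, together with the trivial bound $\mathcal E_d\le1$. Since $\mathcal E_d$ is nonincreasing, it suffices to prove the lower bounds for large $k$.

Case (I): $d\ne4$. Take

$$m_j=m+h_j^2,\qquad h_j=\min\{j,J-j\},$$

where the constant $m$ is so large that the conditions on $m_j$ in (13) hold for every $J$.

For any allowed $n_j$, both $\log_4\ell_j$ and $\log_4(\ell_0/\ell_j)$ are at least $3\sum_{0\le h<h_j}h^4$, which grows like $h_j^5$. On the other hand, $\log_2\Lambda_j^\vartheta\le C(1+h_j^4)$. Hence there is a power of two $v_*>0$, independent of $J$ and of the $n_j$, such that (14) holds with

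$$v=v_*\ell_0^{d/2-2}\quad(d\le3),\qquad v=v_*\quad(d\ge5).$$

Moreover $\ell_J\le4^{6m^2}$ is bounded, so Lemma 4.4 gives $\mathcal E_d(K)\ge v/C$.

For $d\ge5$, $K\to\infty$ as $J\to\infty$, which proves the assertion.

For $d\le3$ we have $K=2^{-m}\ell_0^2/v_*$, and thus $\mathcal E_d(K)\ge C^{-1}K^{d/4-1}$. Let $\Sigma_J=\sum_jm_j^2$. The integer $\log_4\ell_0$ can take any value in $[3\Sigma_J,6\Sigma_J]$, and $\Sigma_{J+1}/\Sigma_J\to1$. Therefore $\ell_0$ can be any sufficiently large power of $4$. For each large $k$ we can choose $K\in[k,16k]$, and the assertion follows.

Case (II): $d=4$. For a large integer $m$ take

$$m_j=m,\qquad n_j=3m^2,\qquad J=\lfloor m/10\rfloor-1,\qquad v=2^{-\vartheta m^2}.$$

Then (13) and (14) hold, and $K\ge\ell_0^2\ge2^{m^3}$. Lemma 4.4 gives $\mathcal E_4(K)\ge2^{-Cm^2}$. The choice $m=\lceil(\log_2k)^{1/3}\rceil$ finishes the proof. □

## 5 Conclusions

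The convergence theorem of [1] holds for each fixed image. We have determined when its steps become small at every pixel, uniformly over all image sizes and all local operators of bounded norm. This happens exactly for $d\le4$, and for $d\le3$ the worst-case rate is $k^{d/4-1}$. The relaxation factors, the penalty and the linearization parameter affect only the constants in (3).

Two questions remain. First, for $d=4$ we have proved decay and a lower bound, but not the exact rate. Second, our examples use space-variant blurs, with $x^0$ and $\mu$ chosen for the given $k$. The upper bounds apply to the circulant blurs tested in [1], but we do not know whether the exponent $d/4-1$ is sharp for circulant blurs, or for runs started from the observed image.

## References

1. Sun, M., Liu, J.: Generalized Peaceman–Rachford splitting method for separable convex programming with applications to image processing. J. Appl. Math. Comput. **51**, 605–622 (2016)
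2. Chan, R.H., Tao, M., Yuan, X.M.: Linearized alternating direction method for constrained linear least-squares problem. East Asian J. Appl. Math. **2**, 326–341 (2012)
3. He, B.S., Liu, H., Wang, Z.R., Yuan, X.M.: A strictly contractive Peaceman–Rachford splitting method for convex programming. SIAM J. Optim. **24**, 1011–1040 (2014)
4. Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293–318 (1992)
5. He, B.S., Yuan, X.M.: On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. Numer. Math. **130**, 567–577 (2015)
6. Fang, E.X., He, B.S., Liu, H., Yuan, X.M.: Generalized alternating direction method of multipliers: new theoretical insights and applications. Math. Program. Comput. **7**, 149–187 (2015)
7. Davis, D., Yin, W.: Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. Math. Oper. Res. **42**, 783–805 (2017)
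8. Briceño-Arias, L., Roldán, F.: Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting. arXiv:2601.12190 (2026)
9. Briceño-Arias, L., Roldán, F., Taylor, A.: Douglas–Rachford algorithm with relaxed resolvents: convergence and tight linear rates. arXiv:2611.21377 (2026)
10. Liu, K., Hu, J.: Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305 (2026)
11. Davydov, A., Jafarpour, S., Proskurnikov, A.V., Bullo, F.: Non-Euclidean monotone operator theory and applications. J. Mach. Learn. Res. **25** (2024)
12. Gaffney, M.P.: The conservation property of the heat equation on Riemannian manifolds. Commun. Pure Appl. Math. **12**, 1–11 (1959)
13. Brezis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
14. Gallay, Th., Slijepčević, S.: Energy flow in formally gradient partial differential equations on unbounded domains. J. Dyn. Differ. Equ. **13**, 757–789 (2001)
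15. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
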